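\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{definition*}{Definition}
\newtheorem*{algorithm*}{Algorithm}

\title{A Nearly Optimal Langevin Algorithm for\\ Semidefinite Programs with Diagonal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

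\begin{document}
\maketitle

\begin{abstract}
We give a Langevin algorithm that builds a Burer--Monteiro factor one column at a time. For every positive semidefinite $n\times n$ cost matrix, it solves the semidefinite program (SDP) with diagonal constraints to relative accuracy $\eps$ using $\wt O(\eps^{-3/2})$ matrix--vector products. The dependence on $n$ is polylogarithmic, and no genericity or conditioning assumption is made. In particular, the Max-Cut SDP of a graph with $m$ edges is solved in time $\wt O(m\eps^{-3/2})$. The best earlier nearly linear bound known to us is $\wt O(m\eps^{-7/2})$.

We also prove that every randomized algorithm needs $\Omega(\eps^{-3/2}\log n)$ products in the worst case, so the exponent $3/2$ is optimal in this model. The analysis does not require the Langevin chain to mix. Its main step is a trace inequality showing that one short run makes progress on all violated dual constraints at once.
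\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the cost of solving the semidefinite program
\begin{equation}\label{eq:sdp}
\SDP(A):=\max_{Y\succeq0,\ Y_{ii}=1}\langle A,Y\rangle
=\max_{d\ge 0}\ \max_{X\in M}\,\langle X,AX\rangle,
\qquad M=\underbrace{S^d\times\cdots\times S^d}_{n\text{ times}},
\end{equation}
where $A$ is a symmetric $n\times n$ matrix and a point of $M$ is an $n\times(d+1)$ matrix with unit rows. It includes the Goemans--Williamson relaxation of Max-Cut \cite{GW}. Large instances are usually attacked by local search on $M$ with small $d$, as proposed by Burer and Monteiro \cite{BM}. For almost every $A$ this landscape has no spurious local optima once $d$ exceeds roughly $\sqrt{2n}$ \cite{BVB}, but exceptional costs have them up to rank $n/2$ \cite{OSV}.

Li and Erdogdu \cite{LE} proposed to solve \eqref{eq:sdp} by discretizing the Langevin diffusion
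\begin{equation}\label{eq:diffusion}
dZ_t=-\operatorname{grad}F(Z_t)\,dt+\sqrt{2/\beta}\,dB_t
\end{equation}
on $M$, with $F(X)=-\langle X,AX\rangle$. Their analysis goes through a logarithmic Sobolev inequality for the Gibbs distribution, an approach since developed for other manifolds in \cite{Capel}. For almost every $A$, their bound for additive accuracy $\eps$ is of order $n^{22.5}\eps^{-4.5}$ iterations, with further factors that depend on the critical points of $F$. As a benchmark they cite the solver of Lee and Padmanabhan \cite{LP}, which takes time $\wt O(m\eps^{-3.5})$ for additive accuracy $\eps\sum_{i,j}|A_{ij}|$ when $A$ has $m$ nonzero entries.

We show that a Langevin algorithm can beat this benchmark on every input, and that its rate cannot be improved by any method based on matrix--vector products. The results are the following, with $\wt O$ hiding powers of $\log(n/\eps)$.
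\begin{enumerate}[noitemsep]
\item \textbf{Algorithm:} Each column of $X$ comes from a logarithmic number of implicit Langevin steps on a Burer--Monteiro energy in which the spheres are replaced by an exponential penalty. The output lies on $M$ with $d=\wt O(1/\eps)$.
\item \textbf{Optimization error:} As long as the associated Lagrange multipliers stay nearly dual feasible, they converge at a rate independent of $A$, and the output has relative error $O(\eps)$.
\item \textbf{Dual feasibility:} A single Langevin run reduces, in expectation, a potential that counts all violated dual directions. Hence near feasibility is maintained, and the total cost is $\wt O(\eps^{-3/2})$ products with $A$.
\item \textbf{Lower bound:} Every randomized algorithm needs $\Omega(\eps^{-3/2}\log n)$ products, once $n$ exceeds a fixed power of $1/\eps$.
\item \textbf{Max-Cut:} The Max-Cut SDP, and more generally the problem of \cite{LP}, is solved in time $\wt O(m\eps^{-3/2})$.
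\end{enumerate}

Section~\ref{sec:algorithm} defines the algorithm and bounds its error under a feasibility hypothesis. Section~\ref{sec:runtime} removes the hypothesis and states the upper and lower bounds. Section~\ref{sec:application} treats general costs and Max-Cut, and Section~\ref{sec:discussion} discusses scope and related methods. After an outline in Section~\ref{sec:overview}, the proofs occupy Sections~\ref{sec:error-proof}--\ref{sec:cor-proof}.

\section{Langevin Algorithm under Dual Feasibility}\label{sec:algorithm}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. For $w\in(0,\infty)^n$ we put $W=\diag(w)$ and $|x|_w^2=\langle x,Wx\rangle$. Running times count real arithmetic operations, comparisons, elementary functions and Gaussian draws at unit cost.

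\begin{assumption}\label{asm}
$A\succeq0$ and $\|A\|\le1\le\SDP(A)$.
\end{assumption}

Every nonzero positive semidefinite matrix satisfies this after division by its trace. The assumption implies $\SDP(A)\le n$. The dual of \eqref{eq:sdp} is to minimize $\Tr W$ over diagonal matrices $W\succeq A$.

\begin{definition*}
A vector $w\in(0,\infty)^n$ is \textbf{$\eps$-feasible} if $A\preceq(1+\eps)W$.
\end{definition*}

Consider the penalized Burer--Monteiro energy $\frac12\sum_i e^{|X_i|^2-s}-\frac12\langle X,AX\rangle$, where $X_i$ is the $i$th row of $X$ and $s$ is an offset. If $w_i=e^{|X_i|^2-s}$, then appending a column $x\in\R^n$ to $X$ changes this energy by
\begin{equation}\label{eq:energy}
F_w(x):=\frac12\sum_{i=1}^n w_i\big(e^{x_i^2}-1\big)-\frac12\langle x,Ax\rangle .
\end{equation}
We choose the new column by running \eqref{eq:diffusion} for $F_w$ in the metric $|\cdot|_w$, with the implicit discretization known as the proximal Langevin algorithm \cite{Wib}. Starting from $x^{(0)}=0$, and with independent $\xi_j\sim N(0,I_n)$, it is
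\begin{equation}\label{eq:langevin}
x^{(j)}=\argmin_{x\in\R^n}\Big\{F_w(x)+\frac1{2\eta}\Big|x-x^{(j-1)}-\sqrt{2\eta/\beta}\;W^{-1/2}\xi_j\Big|_w^2\Big\}.
\end{equation}
Given $\eps\in(0,\frac1{100}]$ and $\delta\in(0,\frac12]$, we fix
\begin{equation}\label{eq:parameters}
\begin{gathered}
L=\Big\lceil\log\frac n{\eps\delta}\Big\rceil,\qquad q=15L,\qquad \eta=\frac1{2\eps},\qquad
d+1=\frac1\gamma=\Big\lceil\frac{140Lq^3}{\eps}\Big\rceil,\\
T_0=\frac L\gamma,\qquad T=\frac{L+1}\gamma,\qquad \beta=\frac{16nqT}{\gamma\eps\delta}.
\end{gathered}
\end{equation}
Note that $L\ge6$ and $\gamma\le\eps$. The step size $\eta$ is large, but the objective in \eqref{eq:langevin} is strongly convex whenever $w$ is $\eps$-feasible.

\begin{algorithm*}
Set $w_0=(1,\dots,1)$. In round $t=0,\dots,T-1$:
\begin{enumerate}[noitemsep]
\item Draw fresh noise $\xi_1,\dots,\xi_q$ and an independent uniform index $j_*\in\{1,\dots,q\}$.
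\item Let $x_t$ be the iterate $x^{(j_*)}$ of \eqref{eq:langevin} for $w=w_t$, computed as in Lemma~\ref{lem:cost}.
\item Set $w_{t+1,i}=w_{t,i}\exp(x_{t,i}^2-\gamma)$ for every $i$.
\end{enumerate}
Return $\widehat X\in M$, obtained by normalizing the rows of $X=[x_{T_0},\dots,x_{T-1}]$. A zero row is replaced by any unit vector.
\end{algorithm*}

To describe the accuracy of step 2, call $w$ \emph{regular} if it is $\eps$-feasible, $\Tr W\le4n$ and $\min_iw_i\ge e^{-L-1}$. Call a round \emph{quiet} if its noise energy
\[
\cN:=\frac1\beta\sum_{j=1}^q|\xi_j|^2
\]
is at most $\gamma\eps/8$.

\begin{lemma}[Cost of One Round]\label{lem:cost}
Under Assumption~\ref{asm}, there is a routine that uses $O(L^2\eps^{-1/2})$ products with $A$ and $O(nL^3\eps^{-1/2})$ other operations, and has the following property. If $w$ is regular and the round is quiet, its output $x$ satisfies
\begin{equation}\label{eq:accuracy}
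F_w(x)\le\gamma\eps/4,\qquad x_i^2\ge\big(x_i^{(j_*)}\big)^2-\gamma\quad\text{for all }i.
\end{equation}
\end{lemma}

The routine is an accelerated proximal gradient method, described in Section~\ref{sec:cost-proof}.

\subsection{Optimization Error}

The next statement is deterministic. It uses no property of the columns except that their energy is small.

\begin{theorem}[Suboptimality Bound]\label{thm:error}
Let Assumption~\ref{asm} hold. Suppose that $w_t$ is $\eps$-feasible and $F_{w_t}(x_t)\le\gamma\eps/4$ for every $t<T$. Then
\[
\langle\widehat X,A\widehat X\rangle\ge(1-150\eps)\SDP(A).
\]
Moreover $\widehat W=(1+\eps)\gamma\sum_{t=T_0}^{T-1}W_t$ satisfies $\widehat W\succeq A$ and $\Tr\widehat W\le(1+7\eps)\SDP(A)$.
\end{theorem}

We prove this in Section~\ref{sec:error-proof}. Small energy is easy to achieve, since $F_w(0)=0$. Feasibility is the real requirement. Each round shrinks all multipliers by the factor $e^{-\gamma}$, which can create many violated directions at once, and one column per round must keep up with all of them.

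\section{Dual Feasibility and Runtime Complexity}\label{sec:runtime}

Let $\kappa=1/\eta=2\eps$ and $\theta=1+\kappa$. When $A\prec\theta W$, define
\begin{equation}\label{eq:potential}
R(w)=\kappa\big(\theta I-W^{-1/2}AW^{-1/2}\big)^{-1},\qquad \Psi(w)=\Tr R(w)^{2q},
\end{equation}
and put $\Psi(w)=\infty$ otherwise. If $A\preceq W$ then $\Psi(w)\le n$. Conversely, $\Psi(w)\le4^q$ forces $R(w)\preceq2I$, which is the same as $\eps$-feasibility.

\begin{theorem}[Simultaneous Escape]\label{thm:escape}
Let Assumption~\ref{asm} hold and let $w$ be regular. Let $j_*$ be uniform in $\{1,\dots,q\}$, and put $w_i'=w_i\exp((x_i^{(j_*)})^2)$, with the exact iterates \eqref{eq:langevin}. Then
\[
\E\,\Psi(w')\le\Big(1-\frac1{20Lq^2}\Big)\Psi(w)+n\beta .
\]
\end{theorem}

The proof is in Section~\ref{sec:escape-proof}. The Hessian of $F_w$ at the origin is $W-A$, so the violated dual directions are exactly the unstable directions at the starting point of the chain. The contraction factor does not depend on how many there are. Together with Theorem~\ref{thm:error}, this gives the main result, proved in Section~\ref{sec:runtime-proof}.

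\begin{theorem}[Runtime Complexity]\label{thm:runtime}
Let Assumption~\ref{asm} hold, let $\eps\in(0,1)$ and $\delta\in(0,\frac12]$, and run the algorithm with $\eps/150$ in place of $\eps$. With probability at least $1-\delta$,
\[
\langle\widehat X,A\widehat X\rangle\ge(1-\eps)\SDP(A).
\]
With $L=O(\log\frac n{\eps\delta})$, the output has $O(L^4/\eps)$ columns. The algorithm takes $O(L^6/\eps)$ Langevin steps, which cost
\[
O\big(L^7\eps^{-3/2}\big)\text{ products with }A\qquad\text{and}\qquad O\big(nL^8\eps^{-3/2}\big)\text{ other operations.}
\]
\end{theorem}

For the converse we allow any randomized algorithm that sees $A$ only through adaptively chosen products $v\mapsto Av$. All other computation is free, and the output may have any number of columns.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for $0<\eps\le c$ and $n\ge\eps^{-C}$. Suppose an algorithm returns, for every $n\times n$ matrix $A$ satisfying Assumption~\ref{asm} and with probability at least $2/3$, a matrix $X$ with unit rows and $\langle X,AX\rangle\ge(1-\eps)\SDP(A)$. Then it makes at least $c\,\eps^{-3/2}\log n$ products in the worst case.
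\end{theorem}

This is proved in Section~\ref{sec:lower-proof}. In this range of $n$, the two theorems determine the matrix--vector complexity of \eqref{eq:sdp} up to a power of $\log n$.

\section{Application to General Costs and Max-Cut}\label{sec:application}

Adding a diagonal matrix to $A$ changes the objective of \eqref{eq:sdp} by a constant, so indefinite costs reduce to Assumption~\ref{asm}. For a graph with edge weights $a_{ij}\ge0$, the Max-Cut SDP has the cost $\langle x,Ax\rangle=\frac14\sum_{i<j}a_{ij}(x_i-x_j)^2$, which is already positive semidefinite.

\begin{corollary}\label{cor:maxcut}
Let $\eps\in(0,1)$. Each of the following can be done with probability $1-\delta$ in time $O\big((m+n)\,\eps^{-3/2}\log^8\frac n{\eps\delta}\big)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Given a symmetric $A$ with $m$ nonzero entries and a diagonal $D$ with $-D\preceq A\preceq D$, find $\widehat X\in M$ with $\langle\widehat X,A\widehat X\rangle\ge\SDP(A)-\eps\Tr D$. One may always take $\Tr D=\sum_{i,j}|A_{ij}|$.
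\item Given a graph with $m$ edges of nonnegative weight, solve its Max-Cut SDP to relative accuracy $\eps$. Hyperplane rounding then gives a cut whose expected weight is at least $0.878(1-\eps)$ times the maximum.
\end{enumerate}
\end{corollary}

Nearly linear time at fixed $\eps$ goes back to the matrix multiplicative weights method of Arora and Kale \cite{AK}; see also \cite{Steurer}. Lee and Padmanabhan \cite{LP} obtained the dependence $\eps^{-7/2}$ for the error $\eps\sum_{i,j}|A_{ij}|$, which part (i) improves by a factor $\eps^{-2}$. The bounds for Burer--Monteiro trust regions \cite{MMMO} and block coordinate ascent \cite{EOPV} carry at least one extra factor of $n$. For very small $\eps$, interior point methods remain preferable; see \cite{IPM} for recent bounds.

\section{Discussion}\label{sec:discussion}

\textbf{Scope of the results.}
Our algorithm is not the one in \cite{LE}. It moves one column at a time, imposes the spheres softly until the last step, and takes implicit steps. We make no claim about sampling from a Gibbs distribution on $M$. The lower bound concerns finding a solution for a general positive semidefinite cost. It does not cover estimating the optimal value alone, or algorithms that exploit the entries of a sparse graph. We have not optimized the constants or the powers of $L$.

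\medskip\noindent
\textbf{Comparison to other methods.}
The energy \eqref{eq:energy} and the update of $w$ come from the exponential method of multipliers \cite{TB}, which would minimize the energy exactly over matrices of unrestricted rank. Building a solution one column at a time is the idea behind Hazan's Frank--Wolfe method \cite{Hazan} and the rank-one sketch of Carmon, Duchi, Sidford and Tian \cite{CDST}. Their columns are eigenvectors or linearly filtered random vectors, which may concentrate on a few coordinates. Here the penalty acts while the column is being generated and controls such concentration.

Potentials given by a high power of a resolvent are used in spectral sparsification \cite{LS}. Escape from saddle points by a random perturbation is analyzed in \cite{Jin}, and accelerated proximal steps for almost convex functions in \cite{CDHS}. Those analyses charge each escape to a decrease of the objective, whereas Theorem~\ref{thm:escape} accounts for all directions together. In the lower bound, the query complexity estimate is due to Simchowitz, El Alaoui and Recht \cite{SER}. Our contribution is the reduction, whose instances adapt the construction by which Bri\"et, de Oliveira Filho and Vallentin \cite{BOV} show that rank of order $1/\eps$ is necessary.

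\section{Overview of the Proofs}\label{sec:overview}

\subsection{Suboptimality of the Output}

Let $\cD(w)$ be the relative entropy between an optimal dual solution and $w$. For diagonal constraints, $\cD$ is bounded by the duality gap with constant one, for every $A\succeq0$. A column of nonpositive energy cannot increase $\cD$, and the factor $e^{-\gamma}$ decreases it in proportion to the gap. Thus $\cD$ falls to $O(\eps)\SDP(A)$ in $T_0$ rounds. The squared row norms of $X$ record the change of $\log w$ over the remaining rounds, so they are within about $\sqrt\eps$ of one on average. Normalizing the rows costs only the square of this error.

\subsection{Simultaneous Escape}

The derivative of the last Langevin iterate with respect to the first noise vector is proportional to a product $R_q\cdots R_1$ with $0\preceq R_j\preceq R(w)$. The iterates are confined, so Gaussian integration by parts shows that this product has a small expectation. If $\Psi(w)$ is large, the product must therefore differ substantially from $R(w)^q$. A Schatten norm inequality attributes a share $\Omega(q^{-2})$ of $\Psi(w)$ to a typical difference $R(w)-R_j$. That difference is caused by the Hessian of the penalty, which is diagonal. Up to a logarithmic factor, the multiplier update adds this same diagonal matrix to $W$.

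\subsection{Lower Bound}

We embed a symmetric matrix into a larger instance of \eqref{eq:sdp} in such a way that a nearly optimal solution reveals $\Omega(1/\eps)$ orthonormal vectors with nearly maximal Rayleigh quotients. A constant number of calls to a solver then performs principal component analysis at rank $\Theta(1/\eps)$ and accuracy $\Theta(\eps)$. This task needs $\Omega(\eps^{-1/2}\log n)$ products per component.

\section{Suboptimality of the Output -- Proof of Theorem~\ref{thm:error}}\label{sec:error-proof}

Both \eqref{eq:sdp} and its dual are strictly feasible. Hence there are $w^*\in[0,\infty)^n$ and a matrix $X^*$ with unit rows such that
\[
S^*:=W^*-A\succeq0,\qquad \Tr W^*=\SDP(A),\qquad S^*X^*=0.
\]
With the convention $0\log0=0$, define
\[
\cD(w)=\sum_{i=1}^n\Big(w_i^*\log\frac{w_i^*}{w_i}-w_i^*+w_i\Big)\ge0 .
\]

\subsection{The Duality Gap Controls the Entropy}

\begin{lemma}\label{lem:growth}
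If $s\ge0$ and $A\preceq(1+s)W$, then $\cD(w)\le\Tr W-(1-s)\SDP(A)$.
\end{lemma}

\begin{proof}
First let $s=0$ and $S=W-A$. Since $0\preceq S\preceq W$, we have $SW^{-1}S\preceq S$. Also $SX^*=(W-W^*)X^*$. Using $\log u\le u-1$,
\[
\cD(w)\le\sum_i\frac{(w_i-w_i^*)^2}{w_i}=\langle X^*,SW^{-1}SX^*\rangle\le\langle X^*,SX^*\rangle=\Tr W-\SDP(A).
\]
Equivalently, $\sum_iw_i^*\log(w_i^*/w_i)\le0$. For general $s$, apply this to $(1+s)w$ to get $\sum_iw_i^*\log(w_i^*/w_i)\le s\SDP(A)$.
\end{proof}

\subsection{Contraction in One Round}

\begin{lemma}\label{lem:round}
If $w_t$ is $\eps$-feasible and $F_{w_t}(x_t)\le\gamma\eps/4$, then
\begin{align}
\cD(w_{t+1})+\langle x_t,S^*x_t\rangle
&\le\cD(w_t)-(1-e^{-\gamma})\Tr W_t+\gamma\SDP(A)+\gamma\eps/2\label{eq:round1}\\
&\le e^{-\gamma}\cD(w_t)+2\gamma\eps\SDP(A).\label{eq:round2}
\end{align}
If the hypotheses hold for all $t<s$, then
\begin{equation}\label{eq:entropy}
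\cD(w_s)\le ne^{-\gamma s}+3\eps\SDP(A),\qquad \Tr W_s\le4n .
\end{equation}
\end{lemma}

\begin{proof}
The update rule and \eqref{eq:energy} give
\begin{align*}
\cD(w_{t+1})-\cD(w_t)&=\Tr W_{t+1}-\Tr W_t-\langle x_t,W^*x_t\rangle+\gamma\SDP(A),\\
\Tr W_{t+1}&=e^{-\gamma}\big(\Tr W_t+2F_{w_t}(x_t)+\langle x_t,Ax_t\rangle\big).
\end{align*}
Since $A\succeq0$, this proves \eqref{eq:round1}. By Lemma~\ref{lem:growth}, $\Tr W_t\ge\cD(w_t)+(1-\eps)\SDP(A)$. Then \eqref{eq:round2} follows from $\SDP(A)\ge1$ and
\[
\gamma-(1-\eps)(1-e^{-\gamma})\le\gamma\eps+\gamma^2/2\le3\gamma\eps/2 .
\]
As $A\preceq I=W_0$, Lemma~\ref{lem:growth} gives $\cD(w_0)\le n$. Iterating \eqref{eq:round2} gives the first bound in \eqref{eq:entropy}. For the second, the inequality $u-1-\log u\ge u/2-\log2$ implies $\Tr W_s\le2\cD(w_s)+2\log2\cdot\SDP(A)\le4n$.
\end{proof}

\subsection{Normalizing the Rows}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
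Since $ne^{-L}\le\eps$, \eqref{eq:entropy} shows that $\cD(w_{T_0})$ and $\cD(w_T)$ are at most $4\eps\SDP(A)$. Summing \eqref{eq:round2} over the last $1/\gamma$ rounds gives
\begin{equation}\label{eq:slack}
\langle X,S^*X\rangle\le6\eps\SDP(A).
\end{equation}
By the update rule, $|X_i|^2=1+h_i$ with $h_i=\log(w_{T,i}/w_{T_0,i})$. Put $\phi(s)=\min(s^2,|s|)$. Then
\[
|\widehat X_i-X_i|^2=\big(\sqrt{1+h_i}-1\big)^2\le\phi(h_i).
\]
For all real $s,s'$ we have $\phi(s-s')\le4\phi(s)+4\phi(s')$ and $\phi(s)\le3(e^s-1-s)$. When $w_i^*>0$, the $i$th term of $\cD(w)$ equals $w_i^*(e^s-1-s)$ with $s=\log(w_i/w_i^*)$. Using $S^*\preceq W^*$, we obtain
\begin{equation}\label{eq:rounding}
\langle\widehat X-X,S^*(\widehat X-X)\rangle\le\sum_iw_i^*\phi(h_i)\le12\big(\cD(w_T)+\cD(w_{T_0})\big)\le96\eps\SDP(A).
\end{equation}
Combine \eqref{eq:slack} and \eqref{eq:rounding} by the triangle inequality for the seminorm defined by $S^*$:
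\[
\SDP(A)-\langle\widehat X,A\widehat X\rangle=\langle\widehat X,S^*\widehat X\rangle\le(\sqrt6+\sqrt{96})^2\eps\SDP(A)=150\eps\SDP(A).
\]
Finally, $\widehat W\succeq A$ because each $w_t$ is $\eps$-feasible. Summing \eqref{eq:round1} over the same rounds, and using $1-e^{-\gamma}\ge\gamma(1-\eps/2)$, gives
\[
\Tr\widehat W\le\frac{(1+\eps)(1+9\eps/2)}{1-\eps/2}\SDP(A)\le(1+7\eps)\SDP(A).\qedhere
\]
\end{proof}

\section{Simultaneous Escape -- Proof of Theorem~\ref{thm:escape}}\label{sec:escape-proof}

Fix a regular $w$ and write
\[
C=W^{-1/2}AW^{-1/2},\qquad H=\theta I-C,\qquad R=R(w)=\kappa H^{-1},\qquad \Psi=\Psi(w).
\]
Then $\eps I\preceq H\preceq2I$ and $0\prec R\preceq2I$. Put $y_j=W^{1/2}x^{(j)}$, $u_{j,i}=(x_i^{(j)})^2$ and $\sigma^2=2\eta/\beta=1/(\eps\beta)$. In these coordinates \eqref{eq:langevin} reads $y_j=P(y_{j-1}+\sigma\xi_j)$, where
\begin{equation}\label{eq:prox}
P(b)=\argmin_y\Big\{\frac12\langle y,Hy\rangle-\kappa\langle b,y\rangle+\sum_iw_i\,\psi\big(y_i/\sqrt{w_i}\big)\Big\},\qquad
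\psi(s)=\frac{e^{s^2}-1-s^2}2 .
\end{equation}
Here $\psi''(s)=(1+2s^2)e^{s^2}-1\ge0$. By the implicit function theorem $P$ is smooth, and its Jacobian at step $j$ is
\begin{equation}\label{eq:jacobian}
R_j=\kappa(H+V_j)^{-1},\qquad V_j=\diag\big((1+2u_{j,i})e^{u_{j,i}}-1\big)_{i\le n}.
\end{equation}
Thus $0\prec R_j\preceq R$. The same formula holds at every point, so $P$ is $2$-Lipschitz. Also $P(0)=0$.

\subsection{Confinement and Integration by Parts}

\begin{lemma}\label{lem:confine}
For $0\le j\le q$ we have $F_w(x^{(j)})\le\cN$ and
\[
|y_j|^2\le\sum_iw_ie^{u_{j,i}}\le4\cN+16n .
\]
\end{lemma}

\begin{proof}
Taking $x=x^{(j-1)}$ as a competitor in \eqref{eq:langevin} gives $F_w(x^{(j)})\le F_w(x^{(j-1)})+|\xi_j|^2/\beta$, and the first claim follows. Since $A\preceq2W$ and $e^u-1-2u\ge e^u/2-2$, we have $2F_w(x^{(j)})\ge\frac12\sum_iw_ie^{u_{j,i}}-2\Tr W$. Now use $\Tr W\le4n$.
\end{proof}

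\begin{lemma}\label{lem:stein}
$\|\E[R_q\cdots R_1]\|_2^2\le n\beta$.
\end{lemma}

\begin{proof}
The Jacobian of $y_q$ with respect to $\xi_1$ is $\sigma R_q\cdots R_1$, which is bounded. Gaussian integration by parts gives $\sigma\,\E[R_q\cdots R_1]=\E[y_q\xi_1^\top]$. The coordinates of $\xi_1$ are orthonormal random variables, so Bessel's inequality gives $\|\E[y_q\xi_1^\top]\|_2^2\le\E|y_q|^2$. Since $\E\cN=qn/\beta\le n/4$, Lemma~\ref{lem:confine} bounds this by $17n$. Finally $17n/\sigma^2=17\eps n\beta\le n\beta$.
\end{proof}

\subsection{A Trace Inequality for Products}

\begin{lemma}\label{lem:trace}
Let $R,R_1,\dots,R_q$ be any symmetric matrices with $0\preceq R_j\preceq R$, and let $\Delta_j=R-R_j$. Then
\[
\Tr R^{2q}-\Tr(R^qR_q\cdots R_1)\le(\Tr R^{2q})^{1/2}\sum_{j=1}^q\big(\Tr(R^{2q-1}\Delta_j)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We telescope $R^q-R_q\cdots R_1=\sum_jR^{q-j}\Delta_jR_{j-1}\cdots R_1$. By cyclicity of the trace and the Cauchy--Schwarz inequality,
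\[
\Tr\big(R^{2q-j}\Delta_jR_{j-1}\cdots R_1\big)\le\big\|R^{q-1/2}\Delta_j^{1/2}\big\|_2\,\big\|\Delta_j^{1/2}R_{j-1}\cdots R_1R^{q-j+1/2}\big\|_2 .
\]
The first factor is $(\Tr(R^{2q-1}\Delta_j))^{1/2}$. The exponents in the second factor add up to $q$, so H\"older's inequality for Schatten norms bounds it by
\[
\|\Delta_j\|_{2q}^{1/2}\,\|R_{j-1}\|_{2q}\cdots\|R_1\|_{2q}\,\|R\|_{2q}^{q-j+1/2}\le\|R\|_{2q}^q=(\Tr R^{2q})^{1/2}.
\]
The last inequality holds because all these matrices lie between $0$ and $R$.
\end{proof}

\subsection{The Effect of Raising the Multipliers}

\begin{lemma}\label{lem:raise}
The potential \eqref{eq:potential} is nonincreasing in each coordinate. Moreover, let $E\succeq0$ be diagonal, $W'=W(I+E)$ and $\Delta'=R-\kappa(H+\theta E)^{-1}$. Then
\[
\Psi(w')\le\Psi-\tfrac12\Tr(R^{2q-1}\Delta')+n .
\]
\end{lemma}

\begin{proof}
Let $K=W^{-1/2}A^{1/2}$. The square matrices $KK^\top=C$ and $K^\top K$ have the same spectrum. Hence $\Psi(w)=\Tr\wt R(w)^{2q}$, where
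\[
\wt R(w):=\kappa(\theta I-K^\top K)^{-1}=\frac\kappa\theta\Big(I+A^{1/2}(\theta W-A)^{-1}A^{1/2}\Big).
\]
This formula is valid whenever $A\prec\theta W$, and it proves the monotonicity. It also gives
\[
\wt R(w)-\wt R(w')=\theta^{-1}K^\top\Delta'K\succeq0 .
\]
If $0\preceq N'\preceq N$ and $p\ge2$, then $\Tr (N')^p\le\Tr(N^{p-1}N')$. Indeed, for each unit eigenvector $v$ of $N'$, Jensen's inequality gives $\langle v,N^{p-1}v\rangle\ge\langle v,Nv\rangle^{p-1}\ge\langle v,N'v\rangle^{p-1}$. We apply this with $p=2q$. Since $K\wt R(w)^{2q-1}K^\top=CR^{2q-1}$, we get
\[
\Psi(w')\le\Psi-\theta^{-1}\Tr(CR^{2q-1}\Delta').
\]
On an eigenvector of $C$ with eigenvalue below $\theta/2$, the eigenvalue of $R$ is at most $2\kappa/\theta\le1$. Therefore $\theta^{-1}CR^{2q-1}\succeq\frac12(R^{2q-1}-I)$. The claim follows because $\Delta'\succeq0$ and $\Tr\Delta'\le\Tr R\le2n$.
\end{proof}

\subsection{Decrease of the Potential}

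\begin{proof}[Proof of Theorem~\ref{thm:escape}]
By Lemma~\ref{lem:stein}, $\E\Tr(R^qR_q\cdots R_1)\le\Psi^{1/2}(n\beta)^{1/2}$. Take expectations in Lemma~\ref{lem:trace} and divide by $\Psi^{1/2}$. Since $j_*$ is uniform and independent of the noise,
\begin{equation}\label{eq:share}
\Psi^{1/2}-(n\beta)^{1/2}\le q\,\E\big(\Tr(R^{2q-1}\Delta_{j_*})\big)^{1/2}.
\end{equation}
Let $E=\diag(e^{u_{j_*,i}}-1)_{i\le n}$, so that $W'=W(I+E)$, and let $\Delta'$ be as in Lemma~\ref{lem:raise}. For $u\ge0$ we have $(1+2u)e^u-1\le(3+2u)(e^u-1)$. Lemma~\ref{lem:confine} and $w_i\ge e^{-L-1}$ therefore give
\[
V_{j_*}\preceq\Lambda E,\qquad \Lambda:=5+2L+2\log(4\cN+16n)\ge1 .
\]
By Jensen's inequality, $\E\Lambda\le5+2L+2\log(17n)\le5L$. The matrix inverse is decreasing and convex on positive definite matrices, so
\[
(H+\theta E)^{-1}\preceq(H+V_{j_*}/\Lambda)^{-1}\preceq(1-1/\Lambda)H^{-1}+(H+V_{j_*})^{-1}/\Lambda .
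\]
In other words, $\Delta_{j_*}\preceq\Lambda\Delta'$. Insert this in \eqref{eq:share} and apply the Cauchy--Schwarz inequality:
\[
\tfrac12\Psi-n\beta\le\big(\Psi^{1/2}-(n\beta)^{1/2}\big)_+^2\le5Lq^2\,\E\Tr(R^{2q-1}\Delta').
\]
Lemma~\ref{lem:raise} now yields
\[
\E\Psi(w')\le\Big(1-\frac1{20Lq^2}\Big)\Psi+\frac{n\beta}{10Lq^2}+n ,
\]
and the last two terms add up to at most $n\beta$.
\end{proof}

\section{Runtime of the Algorithm -- Proof of Theorem~\ref{thm:runtime}}\label{sec:runtime-proof}

\subsection{Computing the Implicit Steps}\label{sec:cost-proof}

We use the following consequence of \cite[Proposition 4]{SLB}. Let $f=f_1+f_2$, where $\eps I\preceq\nabla^2f_1\preceq2I$ and $f_2$ is convex. Run the accelerated proximal gradient method for strongly convex functions from $0$, and solve each proximal subproblem to within $\vartheta$ in value. After $k$ iterations, the gap in $f$ is at most a universal constant times
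\begin{equation}\label{eq:apg}
\big(1-\sqrt{\eps/2}\big)^k\big(f(0)-\min f\big)+k^2\vartheta/\eps .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Suppose that $w$ is regular and the round is quiet. By Lemma~\ref{lem:confine}, the exact iterates satisfy $F_w(x^{(j)})\le\gamma\eps/8$, $|y_j|^2\le17n$ and $u_{j,i}\le2L+1$. Also $\sigma^2|\xi_j|^2\le\cN/\eps\le1$.

On the unit ball around $x^{(j_*)}$, the functions $F_w$ and $x\mapsto x_i^2$ are $e^{O(L)}$-Lipschitz, and $\gamma\eps\ge e^{-O(L)}$. Since $P$ is $2$-Lipschitz, an error $\zeta$ in each evaluation of $P$ causes an error at most $2^qe^{(L+1)/2}\zeta$ in $x^{(j_*)}$. Hence \eqref{eq:accuracy} holds if $\zeta=e^{-C'L}$ for a large universal constant $C'$.

To evaluate $P(b)$, let $f_1$ be the quadratic part of \eqref{eq:prox} and $f_2$ the separable part. The initial gap is at most $2\eps|b|^2=O(n)$. By \eqref{eq:apg} and strong convexity, accuracy $\zeta$ is reached with $k=O(L\eps^{-1/2})$ and $\vartheta=e^{-O(L)}$. Each iteration needs one product with $A$ and $n$ scalar problems
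\[
\min_s\ (s-a)^2+w_i\,\psi(s/\sqrt{w_i}),\qquad |a|\le e^{O(L)}.
\]
The minimizer lies between $0$ and $a$, and the objective is $2|a|$-Lipschitz between $0$ and the minimizer. So $O(L)$ bisection steps suffice, returning the endpoint nearer to $0$.

There are at most $q=O(L)$ evaluations of $P$. The routine uses these iteration counts whether or not the hypotheses hold.
\end{proof}

\subsection{Maintaining Feasibility}

\begin{proof}[Proof of Theorem~\ref{thm:runtime}]
In this proof $\eps$ denotes the parameter in \eqref{eq:parameters}. The cost follows from Lemma~\ref{lem:cost} and $T=O(L^5/\eps)$. It remains to verify the hypotheses of Theorem~\ref{thm:error} with probability $1-\delta$.

Let $\tau$ be the first $t$ with $\Psi(w_t)>4^q$, and let $\mathcal Q_t$ be the event that rounds $0,\dots,t-1$ are quiet. On $\{t<\tau\}\cap\mathcal Q_t$, the vectors $w_0,\dots,w_t$ are regular. Indeed, they are $\eps$-feasible and their entries are at least $e^{-\gamma T}=e^{-L-1}$. The trace bound follows by induction from Lemmas~\ref{lem:cost} and~\ref{lem:round}.

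Work on this event, and let $w'$ be the exact update of $w_t$ in Theorem~\ref{thm:escape}. If round $t$ is also quiet, then $w_{t+1}\ge e^{-2\gamma}w'$ by \eqref{eq:accuracy}. Since $w'\ge w_t$, each eigenvalue $c$ of $(W')^{-1/2}A(W')^{-1/2}$ is at most $1+\eps$. Hence
\[
\theta-e^{2\gamma}c\ge\theta-c-3\gamma\ge(1-3\gamma/\eps)(\theta-c).
\]
By the monotonicity of $\Psi$ and the choice of $\gamma$,
\begin{equation}\label{eq:decay}
\Psi(w_{t+1})\le(1-3\gamma/\eps)^{-2q}\,\Psi(w')\le e^{7q\gamma/\eps}\,\Psi(w')\le e^{1/(20Lq^2)}\,\Psi(w').
\end{equation}

Let $U_t$ equal $\Psi(w_{t\wedge\tau})$ on $\mathcal Q_{t\wedge\tau}$, and $0$ elsewhere. Outside $\{t<\tau\}\cap\mathcal Q_t$ we have $U_{t+1}=U_t$. On that event, \eqref{eq:decay} and Theorem~\ref{thm:escape} show that the conditional mean of $U_{t+1}$ given the earlier rounds is at most $U_t+2n\beta$. As $U_0\le n$, Markov's inequality gives
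\[
\mathbb P\big(\{\tau\le T\}\cap\mathcal Q_T\big)\le3n\beta T\,4^{-q}\le\delta/2 .
\]
The last step uses $q=15L$ and $L\ge6$, through
\[
\frac{6n\beta T}\delta=\frac{96n^2q(L+1)^2}{\gamma^3\eps\delta^2}\le96\cdot141^3(L+1)^2L^3q^{10}e^{4L}\le4^q .
\]
By Markov's inequality and a union bound, $\mathbb P(\mathcal Q_T^c)\le8Tqn/(\beta\gamma\eps)=\delta/2$. So with probability at least $1-\delta$, every $w_t$ is regular and every round is quiet. Lemma~\ref{lem:cost} and Theorem~\ref{thm:error} finish the proof.
\end{proof}

\section{Reduction from Principal Components -- Proof of Theorem~\ref{thm:lower}}\label{sec:lower-proof}

\subsection{The Deformed Wigner Model}

Given $g\in(0,\frac12]$, let $\mu>1$ solve $\mu+\mu^{-1}=2/(1-g)$. Let $G$ be an $\ell\times\ell$ GOE matrix, scaled to have limiting spectrum $[-2,2]$. Let $\Pi$ be the projection onto an independent uniformly random subspace of dimension $r$, and set $\Sigma=G+\mu\Pi$.

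\begin{theorem}[{\cite[Theorem 1]{SER}}]\label{thm:ser}
There are universal constants $c_0,C_0>0$ such that the following holds for $\ell\ge(r/g)^{C_0}$. Consider a randomized adaptive algorithm that makes at most $c_0\,r\log\ell/\sqrt g$ products with $\Sigma$ and returns $V\in\R^{\ell\times r}$ with orthonormal columns. The probability that
\[
\T'(V):=\Tr(V^\top\Sigma V)\ge(1-c_0g)\sum_{i=1}^r\lambda_i(\Sigma)
\]
tends to zero as $\ell\to\infty$, uniformly in this range of parameters.
\end{theorem}

After enlarging $C_0$, we also have with probability $1-o(1)$ that
\begin{equation}\label{eq:spectrum}
\|\Sigma\|\le2+5g,\qquad \lambda_{2r}(\Sigma)\ge\lambda_{2r}(G)\ge2-g .
\end{equation}
The first bound comes from the finite sample deformed Wigner law in \cite{SER}, and the second from eigenvalue rigidity \cite{EYY}.

\subsection{An Instance with Spread Out Solutions}

Let $\ell\ge8$ be a power of two and put $n=\ell^8$. Evaluate a uniformly random polynomial of degree at most $7$ over $\mathbb F_\ell$ at $s\le\ell$ distinct points. Map half of the field to $0$ and a quarter to each of $\pm\sqrt2$. This produces a random vector $z\in\R^s$ with $8$-wise independent coordinates, for which $\E z_a=0$, $\E z_a^2=1$ and $\E z_a^4=2$. Let $Z\in\R^{n\times s}$ list its $n$ equally likely outcomes as rows, so that $Z^\top Z=nI$. For every symmetric $Q$,
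\begin{equation}\label{eq:moments}
\|Q\|_2^2\le\Var\langle z,Qz\rangle\le2\|Q\|_2^2,\qquad \E\big(\langle z,Qz\rangle-\Tr Q\big)^4=O(\|Q\|_2^4).
\end{equation}
Indeed, the variance equals $2\sum_{a\ne b}Q_{ab}^2+\sum_aQ_{aa}^2$. The fourth moment is the same as for independent coordinates, where the bound follows from the Hanson--Wright inequality \cite{RV}.

\begin{lemma}\label{lem:embed}
Let $0\preceq B\preceq I_s$ and $A=ZBZ^\top/n$. For $X$ with unit rows, put $Q=Z^\top XX^\top Z/n^2$, so that $\langle X,AX\rangle=n\Tr(BQ)$. Then, with a universal constant $C_1$,
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Tr Q\le1$ and $\|Q\|_2^2\le C_1(1-\Tr Q)$;
\item $\SDP(A)\ge n(1-2/k)\lambda_k(B)$ for every $k\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(z,x)$ be a uniformly random row of $(Z,X)$. Put $N=\E[zx^\top]$, so that $Q=NN^\top$.

(i) Let $t=\Tr Q$ and $\zeta=\langle z,Qz\rangle$. Then $\E\zeta=t$ and $t=\E\langle N^\top z,x\rangle\le\E\sqrt\zeta$. Hence $\Var\sqrt\zeta\le t-t^2$, and in particular $t\le1$. For an independent copy $\zeta'$,
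\[
\big(\E|\zeta-t|\big)^2\le\big(\E|\zeta-\zeta'|\big)^2\le\E\big(\sqrt\zeta-\sqrt{\zeta'}\big)^2\;\E\big(\sqrt\zeta+\sqrt{\zeta'}\big)^2\le8(1-t).
\]
By H\"older's inequality, the left side is at least $(\Var\zeta)^3/\E(\zeta-t)^4$ when $Q\neq0$. By \eqref{eq:moments}, this is at least a constant times $\|Q\|_2^2$.

(ii) Let the columns of $V$ be the top $k$ eigenvectors of $B$. Take $x=V^\top z/|V^\top z|$, or any unit vector when $V^\top z=0$. Then
\[
\Tr(BQ)\ge\lambda_k(B)\|V^\top N\|_2^2\ge\frac{\lambda_k(B)}k\big(\Tr V^\top N\big)^2=\frac{\lambda_k(B)}k\big(\E|V^\top z|\big)^2 .
\]
We have $\E|V^\top z|^2=k$ and $\E|V^\top z|^4\le k^2+2k$. H\"older's inequality gives $(\E|V^\top z|)^2\ge k^3/(k^2+2k)\ge k-2$.
\end{proof}

\subsection{Extracting Many Directions from One Solution}

Put $C_2=32C_1$, and fix the constant $\rho=\min(\frac1{12},\frac{c_0}{54})$. Define
\[
g=\eps/\rho,\qquad k=\lceil1/\eps\rceil,\qquad h=\lfloor\rho/(C_2g)\rfloor .
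\]
We take $\eps$ small enough that $g\le1/16$ and $h\ge1$.

\begin{lemma}\label{lem:extract}
In Lemma~\ref{lem:embed}, suppose that $\lambda_k(B)\ge1/2$, that $\lambda_1(B)-\lambda_k(B)\le g$, and that $\langle X,AX\rangle\ge(1-\eps)\SDP(A)$. From $X$ and $Z$ alone, one can draw $h$ orthonormal vectors whose average Rayleigh quotient for $B$ is at least $\lambda_k(B)-8\rho g$ with probability at least $\rho$.
\end{lemma}

\begin{proof}
Write $\lambda_i=\lambda_i(B)$ and $t=\Tr Q$. By Lemma~\ref{lem:embed}(ii), $\Tr(BQ)\ge\lambda_k-3\eps$. Since $\Tr(BQ)\le\lambda_1t$, we get $t\ge1-2(g+3\eps)\ge1-8g\ge1/2$.

Take the spectral decomposition $Q/t=\sum_ap_av_av_a^\top$, and define the losses $l_a=\lambda_1-\langle v_a,Bv_a\rangle\ge0$. By Lemma~\ref{lem:embed}(i),
\[
\sum_ap_a^2\le C_2g,\qquad \sum_ap_al_a\le\lambda_1-\lambda_k+3\eps .
\]
The weights larger than $1/(2h)$ have total mass at most $2hC_2g\le2\rho$. Delete them and renormalize, obtaining a probability vector with $p_a'\le1/h$. The vector $hp'$ is a convex combination of indicators of sets of size $h$. So we can draw such a set containing each $a$ with probability $hp_a'$. By Markov's inequality, with probability at least $\rho$ its average loss is at most
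\[
\frac{\lambda_1-\lambda_k+3\eps}{(1-2\rho)(1-\rho)}\le(1+4\rho)(\lambda_1-\lambda_k+3\rho g)\le\lambda_1-\lambda_k+8\rho g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a solver uses at most $\mathcal T$ products. Let $\ell$ be the largest power of two with $\ell^8\le n$. Padding with zeros lets us apply the solver in dimension $\ell^8$. Let $r$ be the least multiple of $h$ with $r\ge k/\rho$. Then $r/h$ is bounded by a universal constant, and $\ell\ge(r/g)^{C_0}$ if the constant $C$ in the theorem is large enough.

Put $B_0=(\Sigma+3I)/6$. On the event \eqref{eq:spectrum},
\[
0\preceq B_0\preceq I,\qquad \lambda_{2r}(B_0)\ge1/2,\qquad \lambda_1(B_0)-\lambda_{2r}(B_0)\le g.
\]
We build the columns of $V$ in $r/h$ stages. When $j$ columns have been found, let $B$ be the compression of $B_0$ to their orthogonal complement. Run the solver on the instance of Lemma~\ref{lem:embed}, and append the $h$ vectors of Lemma~\ref{lem:extract}. Each product with this instance costs one product with $\Sigma$. If a stage exceeds its budget or is not well defined, we return an arbitrary $V$.

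By interlacing, $\lambda_k(B)\ge\lambda_{k+j}(B_0)\ge\lambda_{2r}(B_0)$. Thus, on \eqref{eq:spectrum}, every instance satisfies Assumption~\ref{asm} and every $B$ satisfies the hypotheses of Lemma~\ref{lem:extract}. All stages succeed with probability at least $(1-o(1))(2\rho/3)^{r/h}$, which is bounded below by a positive constant. In that case
\[
\Tr(V^\top B_0V)\ge\sum_{i=1}^r\lambda_{k+i}(B_0)-8\rho gr\ge\sum_{i=1}^r\lambda_i(B_0)-kg-8\rho gr\ge\sum_{i=1}^r\lambda_i(B_0)-9\rho gr .
\]
Since $\lambda_r(\Sigma)\ge1$ and $54\rho\le c_0$, this implies $\Tr(V^\top\Sigma V)\ge(1-c_0g)\sum_{i\le r}\lambda_i(\Sigma)$.

For small $\eps$ the dimension $\ell$ is large, so Theorem~\ref{thm:ser} forces $(r/h)\mathcal T>c_0\,r\log\ell/\sqrt g$. Therefore
\[
\mathcal T>c_0\,h\log\ell/\sqrt g\ge c\,\eps^{-3/2}\log n.\qedhere
\]
\end{proof}

\section{Proof of the Corollary}\label{sec:cor-proof}

\begin{proof}[Proof of Corollary~\ref{cor:maxcut}]
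(i) We have $0\preceq A+D\preceq2D$, so $\SDP(A+D)=\SDP(A)+\Tr D\le2\Tr D$. If $A+D=0$, every point is optimal. Otherwise, apply Theorem~\ref{thm:runtime} with accuracy $\eps/2$ to $(A+D)/\Tr(A+D)$. Each product takes time $O(m+n)$. The choice $D_{ii}=\sum_j|A_{ij}|$ is valid by diagonal dominance.

(ii) Apply Theorem~\ref{thm:runtime} to the cost matrix divided by its trace. For any $X\in M$, hyperplane rounding gives a cut of expected weight at least $0.878\langle X,AX\rangle$ \cite{GW}, and $\SDP(A)$ is at least the weight of the maximum cut.
\end{proof}

\end{document}
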